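\documentclass{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

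\title[Large deviations for deep convolutional networks]{Large deviations at speed $n\log\min\{n,N\}$ for deep convolutional tanh networks in the chaotic phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At fixed depth and image size, the covariance of a convolutional network with $n$ channels and Gaussian weights satisfies a large deviation principle (LDP) with speed $n$. We ask how much this speed can improve when the depth $L$ and the number of pixels $N$ grow. We study the variance of a dense readout for one input, in networks with periodic padding, unit stride, and neither pooling nor biases. For sigmoidal activations, provided the signal does not die out, the network saturates with probability at least $\exp(-Cn\min\{L,\log n,\log N\})$. For $\tanh$ in the chaotic phase and a non-degenerate input, we prove a matching upper bound on the probability of a deviation when $n,N,L$ are large. If in addition $k=\min\{n,N\}\to\infty$ and $L/\log k\to\infty$, we obtain a full LDP with speed $n\log k$. Its rate function vanishes at the mean-field value and equals one explicit constant at every other attainable value. As a consequence, the posterior of the readout variance has an all-or-nothing transition at an explicit number of labels of order $n\log k$.
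\end{abstract}

\maketitle

\section{Introduction}

A convolutional neural network (CNN) applies the same filters at every position of an image. A hidden layer with $n$ channels and $N$ pixels therefore has $nN$ neurons, driven by a number of weights of order $n^2$. With Gaussian weights, the output is a Gaussian mixture whose random covariance is an average over the neurons of the last hidden layer. As $n\to\infty$ this covariance concentrates and the output becomes Gaussian \cite{GRA,Novak}; see \cite{BD} for other weight distributions.

Large deviation principles quantify this concentration. For fully connected networks they were proved in \cite{ABH,MPPTT,MPT,Vogel}, and were used in \cite{PTZ} to describe how a posterior selects its kernel. The convolutional case is due to Bassetti, De Palma and Ladelli \cite{BDL}, who also show that finitely many observations leave the rate function unchanged. In these results the depth is fixed and the speed is $n$. In \cite{BDL} the image size is fixed too, so the benefit of averaging over pixels is hidden in the rate function.

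There is a natural regime in which this benefit should be large. In the chaotic phase of a $\tanh$ network without biases, depth decorrelates distinct pixels \cite{Poole,Xiao}. The covariance of a dense readout is then an average of $nN$ nearly independent terms. One might expect speed $nN$, or at least $n\min\{n,N\}$ after counting the weights.

The purpose of this paper is to show that \emph{the gain over speed $n$ is only logarithmic}, and to compute it. We work with one input and with the architecture of Section~\ref{sec:setting}. Writing $k=\min\{n,N\}$, we prove the following.
\begin{enumerate}
\item For every sigmoidal activation, if the signal does not die out, the readout variance is close to its saturation value with probability at least $\exp(-Cn\min\{L,\log k\})$ (\textbf{Theorem~\ref{thm:lower}}).
\item For $\tanh$ in the chaotic phase and a non-degenerate input, $n\min\{L,\log k\}$ is the exact order of the speed, for all large $n,N,L$ (\textbf{Theorem~\ref{thm:speed}}).
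\item In the setting of (2), if $k\to\infty$ and $L/\log k\to\infty$, a full LDP holds with speed $n\log k$ and an explicit two-valued rate function (\textbf{Theorem~\ref{thm:ldp}}).
\item In the setting of (3), we derive LDPs for the posterior and for the rescaled output, and the large-image asymptotics of the rate function of \cite{BDL} (\textbf{Propositions~\ref{prop:post}, \ref{prop:out} and~\ref{prop:compare}}).
\end{enumerate}
We are not aware of an earlier LDP for a neural network at this speed.

The logarithm comes from the sharing of weights between pixels. A typical direction in the span of the features carries a fraction of order $1/k$ of the energy of each pixel. A layer can amplify this direction by a constant factor, at all pixels at once, at an entropy cost of order $n$. After order $\log k$ layers the direction dominates the image, and from then on any deviation costs only order $n$. Most of our work goes into showing that no other mechanism is cheaper.

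Several ingredients have precedents. Lyapunov functions for the Gram matrices of deep networks appear in \cite{DJB} at finite width with batch normalization, and in \cite{JDB} for the mean-field recursion, where Hermite expansions are used. The typical propagation of a spike through finitely many layers is studied in \cite{WWF}. Our constant is an exponent of the type found by Kesten \cite{Kesten} for random linear recursions. A path-integral analysis of large deviations across layers is given in \cite{LS}, and joint limits in depth and width for fixed inputs are studied in \cite{LNR}.

Section~\ref{sec:setting} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:layer} collects estimates for a single layer. The proofs are in Section~\ref{sec:proofs} and Appendix~\ref{app}.

\section{The network and its covariances}\label{sec:setting}

We use the following notation.
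\begin{itemize}
\item The pixels, or \emph{sites}, form a finite abelian group $\Lambda$ with $N\ge2$ elements. We write $\av_i=N^{-1}\sum_{i\in\Lambda}$.
\item The \emph{mask} is a set $\CM\subset\Lambda$ with $M$ elements and $0\in\CM$.
\item There are $L$ hidden layers, with $C_1=\dots=C_L=n\ge2$ channels.
\item The input is $x=(x_i)_{i\in\Lambda}$, with $x_i\in[-1,1]^{C_0}$.
\item The activation is $\sigma$ and the \emph{gain} is $g>0$.
\end{itemize}
The $j$-fold sumset $j\CM=\CM+\dots+\CM$ increases with $j$, and commutativity gives
\begin{equation}\label{eq:sumset}
|j\CM|\le (j+1)^M .
\end{equation}
Starting from $\phi^{(0)}_i=x_i$, define the patches, pre-activations and features by
\[
\psi_i^{(\ell)}=\frac{g}{\sqrt{MC_{\ell-1}}}\bigl(\phi^{(\ell-1)}_{i+m}\bigr)_{m\in\CM},\qquad
h_i^{(\ell)}=W^{(\ell)}\psi_i^{(\ell)},\qquad
\phi_i^{(\ell)}=\sigma\bigl(h_i^{(\ell)}\bigr),
\]
where $W^{(\ell)}$ is an $n\times MC_{\ell-1}$ matrix for $1\le\ell\le L$. The output layer is dense:
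\[
h^{\rm out}_c=\frac{g}{\sqrt{nN}}\sum_{i\in\Lambda}\bigl\langle W^{\rm out}_{c,i},\phi_i^{(L)}\bigr\rangle,\qquad c=1,\dots,C_{L+1}.
\]
This is an instance of the model of \cite{BDL}, with one input and weight precisions $g^{-2}$.

\subsection{Examples}

\begin{example}[Periodic padding]
The choice $\Lambda=(\mathbb Z/\tilde N\mathbb Z)^d$, $\CM=\{-1,0,1\}^d$ gives the usual $d$-dimensional convolution with unit stride.
\end{example}

\begin{example}[Fully connected layers]
If $\CM=\{0\}$, the hidden layers are those of a fully connected network evaluated at the $N$ inputs $x_i$.
\end{example}

\subsection{Conditional covariances}

\begin{assumption}[Gaussian prior]\label{A1}
All weights are independent standard Gaussian variables.
\end{assumption}

Let $\CF_\ell$ be generated by the first $\ell$ layers, and set
\[
K^{(\ell)}_{ij}=\bigl\langle\psi_i^{(\ell)},\psi_j^{(\ell)}\bigr\rangle\quad(\ell\le L+1),\qquad
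G^{(\ell)}_{ij}=\frac{g^2}{n}\bigl\langle\phi_i^{(\ell)},\phi_j^{(\ell)}\bigr\rangle\quad(\ell\le L).
\]
Given $\CF_{\ell-1}$, the channels $h^{(\ell)}_{c,:}\in\R^\Lambda$ are independent with law $\CN(0,K^{(\ell)})$, and
\begin{equation}\label{eq:conv}
K^{(\ell+1)}_{ij}=\frac1M\sum_{m\in\CM}G^{(\ell)}_{i+m,j+m}.
\end{equation}
Given $\CF_L$, the outputs are independent with law $\CN(0,\CK)$, where
\[
\CK=\av_i G^{(L)}_{ii}=\av_iK^{(L+1)}_{ii}.
\]
We call $\CK$ the \emph{readout variance}. For our architecture it is the last covariance tensor of \cite{BDL}.

\section{Main results}\label{sec:main}

Throughout the paper,
\[
k=\min\{n,N\},\qquad T_*=\min\{L,\log k\}.
\]
The lower bound holds for the following class of activations.

\begin{assumption}[Sigmoidal activation]\label{A2}
The function $\sigma$ is nondecreasing and $|\sigma|\le1$. For some $c_\sigma>0$, one has $\sigma(t)-\sigma(s)\ge c_\sigma(t-s)$ whenever $-c_\sigma\le s\le t\le c_\sigma$.
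\end{assumption}

The matching upper bounds need two further hypotheses.

\begin{assumption}[Chaotic phase]\label{A3}
$\sigma=\tanh$ and $g>1$.
\end{assumption}

\begin{assumption}[Non-degenerate input]\label{A4}
For fixed constants $\alpha,\Gamma>0$ and every $v\in\Lambda\setminus\{0\}$,
\[
\av_i\Bigl(K^{(1)}_{ii}K^{(1)}_{i+v,i+v}-\bigl(K^{(1)}_{i,i+v}\bigr)^2\Bigr)^{-\alpha}\le\Gamma .
\]
\end{assumption}

Constants denoted by $c,C$ may change from line to line. They may depend on $g,M,C_0,\sigma,\alpha,\Gamma$ and on parameters fixed earlier in an argument. They never depend on $n,N,L$, or otherwise on $\Lambda$, $\CM$ and $x$.

\begin{remark}\label{rem:input}
Assumption~\ref{A4} says that few pairs of input patches are nearly parallel. Some such condition is needed, since for a constant image all sites carry the same features and there is no spatial averaging. If $C_0\ge2$ and the entries of $x$ are independent with uniformly bounded densities, the assumption holds with $\alpha=1/16$ and a fixed $\Gamma$, with probability $1-O(1/N)$; see Appendix~\ref{app}. In all our results the input is deterministic.
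\end{remark}

\subsection{A lower bound for sigmoidal activations}
Let $q_\infty=\frac{g^2}{2}\bigl(\sigma(+\infty)^2+\sigma(-\infty)^2\bigr)$. This is the value of $\CK$ when all neurons are saturated, half of them on each side.

\begin{theorem}[Cost of saturation]\label{thm:lower}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For all $\eps,\delta>0$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$ and
\begin{equation}\label{eq:alive}
\av_i\PP\bigl(K^{(\ell)}_{ii}<\delta\bigr)\le\eps\qquad\text{for $\ell=1$ and for $L/2\le\ell\le L$},
\end{equation}
then $\PP\bigl(|\CK-q_\infty|\le4g^2\eps\bigr)\ge e^{-CnT_*}$.
\end{theorem}

Condition \eqref{eq:alive} says that the signal has not died out. Under it, no choice of depth and image size makes saturation less likely than $e^{-Cn\log n}$.

\begin{remark}[ReLU]
A positively homogeneous activation does not even gain the logarithm. Multiplying $W^{(1)}$ by $t>0$ multiplies $\CK$ by $t^2$ and has entropy cost $O(n)$. By \eqref{eq:entropy} below, $\PP(\CK\le q)\ge\frac12$ implies $\PP(\CK\le t^2q)\ge e^{-C_tn}$, for all $L$ and $N$.
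\end{remark}

\subsection{Large deviations for the readout variance}
Let Assumption~\ref{A3} hold and let $Z\sim\CN(0,1)$. Define
\[
V(q)=g^2\,\E\,\sigma(\sqrt q Z)^2,\qquad b(q)=\E\,\sigma'(\sqrt qZ).
\]
The map $V$ has a unique positive fixed point $q^*\in(0,g^2)$, and
\[
\rho:=g^2b(q^*)^2\in(0,1);
\]
see Section~\ref{sec:layer}. A typical layer multiplies a small correlation by $\rho$.

\begin{theorem}[Order of the speed]\label{thm:speed}
Let Assumptions~\ref{A1}, \ref{A3} and~\ref{A4} hold, and let $0<\eps<g^2-q^*$. There are $c,C,T_0>0$ such that, whenever $T_*\ge T_0$,
\[
e^{-CnT_*}\le\PP\bigl(|\CK-q^*|>\eps\bigr)\le e^{-cnT_*}.
\]
\end{theorem}

For deep networks we identify the constant. Let $H(y)=\frac12(y-1-\log y)$ be the relative entropy of $\CN(0,y)$ with respect to $\CN(0,1)$, and put
\begin{equation}\label{eq:kappa}
\kappa=\min_{y>1/\rho}\frac{H(y)}{\log(\rho y)}\in(0,\infty).
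\end{equation}
We use the standard definition of an LDP \cite{DZ}.

\begin{theorem}[LDP at speed $n\log k$]\label{thm:ldp}
Consider any sequence of networks and inputs that satisfy Assumptions~\ref{A1}, \ref{A3} and~\ref{A4} with fixed $g,M,C_0,\alpha,\Gamma$. Suppose that $k\to\infty$ and $L/\log k\to\infty$. Then $\CK$ satisfies an LDP on $[0,g^2]$ with speed $n\log k$ and good rate function
\[
I(q)=\begin{cases}0,&q=q^*,\\ \kappa,&q\ne q^*.\end{cases}
\]
\end{theorem}

No upper bound on $L$ or $N$ in terms of $n$ is required. The constant $\kappa$ depends only on $g$: it is the same for all masks, spatial dimensions and admissible inputs.

\subsection{The posterior distribution}
Suppose that we observe $Y_c=h_c^{\rm out}+\beta^{-1/2}Z_c$ for $c\le C_{L+1}$, where $\beta>0$ is fixed and the $Z_c$ are independent standard Gaussians. For fixed $L,N,C_{L+1}$, the posterior and the prior satisfy the same LDP \cite[Proposition~3.5]{BDL}. We now let the number of labels grow. For $s\ge0$ set
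\[
\Phi(q)=\frac{s}{q+\beta^{-1}}+\log(q+\beta^{-1}).
\]
The unique minimizer $\hat q$ of $\Phi$ on $[0,g^2]$ is the point of that interval closest to $s-\beta^{-1}$.

\begin{proposition}[All-or-nothing transition]\label{prop:post}
In the setting of Theorem~\ref{thm:ldp}, suppose that $C_{L+1}/(n\log k)\to a\in[0,\infty)$ and that the observed labels satisfy $|\mathbf y|^2/C_{L+1}\to s$. Then the posterior law of $\CK$ satisfies an LDP with speed $n\log k$ and rate function $I+\frac a2\Phi-\min(I+\frac a2\Phi)$. If $\hat q\neq q^*$, put
\[
a_c=\frac{2\kappa}{\Phi(q^*)-\Phi(\hat q)}.
\]
The posterior converges to the point mass at $q^*$ if $a<a_c$, and to the point mass at $\hat q$ if $a>a_c$.
\end{proposition}

\begin{proof}
Given $\CK=q$, the labels are independent with law $\CN(0,q+\beta^{-1})$. The density of the posterior with respect to the prior is therefore proportional to $\exp\{-n\log k\,(\frac a2\Phi(q)+o(1))\}$, uniformly on $[0,g^2]$. The LDP follows from Theorem~\ref{thm:ldp} and Varadhan's lemma \cite[Section~4.3]{DZ}. The minimum of $I+\frac a2\Phi$ is attained only at $q^*$ if $a<a_c$, and only at $\hat q$ if $a>a_c$.
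\end{proof}

Below the threshold the readout variance ignores the data. Above it, the readout variance takes its maximum likelihood value.

\subsection{The rescaled output}

\begin{proposition}\label{prop:out}
In the setting of Theorem~\ref{thm:ldp}, $h^{\rm out}_1/\sqrt{n\log k}$ satisfies an LDP with speed $n\log k$ and rate function
\[
z\longmapsto\min\Bigl\{\frac{z^2}{2q^*},\ \kappa+\frac{z^2}{2g^2}\Bigr\}.
\]
\end{proposition}

\begin{proof}
The output has the law of $\sqrt{\CK}Z$ with $Z$ independent of $\CK$. The pair $(\CK,Z/\sqrt{n\log k})$ satisfies an LDP with good rate function $I(q)+u^2/2$. Apply the contraction principle.
\end{proof}

\subsection{Comparison with fixed depth and image size}
For fixed $L$, $\Lambda$ and $x$, \cite[Theorem~3.3]{BDL} and the contraction principle give an LDP for $\CK$ with speed $n$. Its rate function $I_{L+1}$ is defined by a nested variational problem over matrices of size $N\times N$. Theorem~\ref{thm:ldp} solves this problem asymptotically.

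\begin{proposition}\label{prop:compare}
Let Assumptions~\ref{A1}, \ref{A3} and~\ref{A4} hold with fixed constants, and let $N\to\infty$ and $L/\log N\to\infty$. For every closed interval $U\subset[0,g^2]\setminus\{q^*\}$ of positive length,
\[
\inf_U I_{L+1}=(\kappa+o(1))\log N .
\]
\end{proposition}

\begin{proof}
Fix an open set $O\supset U$ whose closure avoids $q^*$. For each network in the sequence, use the LDP of \cite{BDL} to choose $n\ge N$ so large that
\[
-\tfrac1n\log\PP(\CK\in U)\ge\min\{\inf\nolimits_UI_{L+1},\log^2N\}-1,\qquad
-\tfrac1n\log\PP(\CK\in O)\le\inf\nolimits_UI_{L+1}+1 .
\]
By Theorem~\ref{thm:ldp}, both left-hand sides equal $(\kappa+o(1))\log N$.
\end{proof}

\section{The covariance map of a single layer}\label{sec:layer}

Assumption~\ref{A3} is in force in this section. Let $K$ be a covariance matrix indexed by a set $S\subset\Lambda$, with $q_i:=K_{ii}\in(0,g^2]$. For independent $h_{1,:},\dots,h_{n,:}\sim\CN(0,K)$ put
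\[
G=\frac{g^2}{n}\sum_{c=1}^n\sigma(h_{c,:})\sigma(h_{c,:})^\top,\qquad \bar G=\E G .
\]
We write $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ for the eigenvalues of $K/N$, followed by zeros, and
\[
B(K)=\frac1N\Bigl(\sum_{i,j}K_{ij}^2\Bigr)^{1/2}\ge\lambda_1(K).
\]
The symbol $|\cdot|$ denotes the Euclidean norm, and $\|\cdot\|_p$ the $L^p$ norm of a random variable.

We begin with the mean. Since $0<u\sigma'(u)<\sigma(u)$ for $u>0$, we have $0<V'(q)<V(q)/q$. Thus $V(q)/q$ decreases strictly from $g^2$ to $0$. This gives the fixed point $q^*$, and $V'(q^*)<1$. The first term in the Hermite expansion of $V(q)$ is $g^2qb(q)^2$. It is smaller than $V(q)$ because $\sigma$ is not linear, so $\rho<1$. As $\sigma$ is odd and $1$-Lipschitz, Mehler's formula and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:mehler}
|\bar G_{ij}|\le|K_{ij}|\sqrt{\frac{V(q_i)V(q_j)}{q_iq_j}}\le g^2|K_{ij}|,\qquad \lambda_1(\bar G)\le g^2\lambda_1(K).
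\end{equation}
Mehler's formula also gives $|\bar G_{ij}|\le g^2b(q_i)b(q_j)|K_{ij}|+g^2K_{ij}^2/(q_iq_j)$. Hence there are $\rho_1\in(0,1)$ and $d_*>0$ such that
\begin{equation}\label{eq:local}
\begin{aligned}
|\bar G_{ii}-q^*|&\le\rho_1|q_i-q^*|&&\text{if }|q_i-q^*|\le d_*,\\
|\bar G_{ij}|&\le\rho_1|K_{ij}|&&\text{if }|q_i-q^*|,\ |q_j-q^*|,\ |K_{ij}|\le d_* .
\end{aligned}
\end{equation}
Finally, let $f_t(u)=\E\,\sigma(u+\sqrt tZ)$. The function $\sigma'$ is even and unimodal, and $\sigma'''$ is bounded. Therefore $b$ is Lipschitz, $f_t$ is odd, and
\begin{equation}\label{eq:ft}
0\le f_t'\le b(t),\qquad |f_t(u)-b(t)u|\le C|u|^3 .
\end{equation}

The next two lemmas are proved in Appendix~\ref{app}. The first shows that the top eigenvalue of $K$ controls the fluctuations of $G$.

\begin{lemma}\label{lem:fluct}
Let $X^2=N^{-1}\sum_{i\in S}(G_{ii}-\bar G_{ii})^2$, $Y=B(G-\bar G)$ and $\lambda=\lambda_1(K)$. For every $p\ge2$,
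\[
\|X\|_p\le C\bigl(n^{-1/2}+\sqrt{p\lambda/n}\bigr),\qquad
\|Y\|_p\le C\bigl(n^{-1/2}+(\sqrt{p/n}+p/n)\lambda\bigr).
\]
\end{lemma}

The contraction \eqref{eq:local} is only local. It fails for sites with a very small variance and for nearly parallel pairs. To handle these, set $r_{ij}=K_{ij}/\sqrt{q_iq_j}$ and
\[
z_{ii}(K)=\min\Bigl\{\frac{q_i}{q^*},\frac{q^*}{q_i}\Bigr\},\qquad
z_{ij}(K)=(1-r_{ij}^2)\min\Bigl\{1,\frac{2(q_i+q_j)}{q^*}\Bigr\}\quad(i\ne j).
\]

\begin{lemma}\label{lem:repel}
Each $z_{ij}$, including the case $i=j$, is a quasi-concave function of $K$. For every $\delta\in(0,\frac12)$ there are $\chi>1$ and $c,C>0$ such that, if $z_{ij}(K)>0$ and $n\ge C$,
\[
\PP\bigl(z_{ij}(G)<\chi\min\{z_{ij}(K),1-\delta\}\bigr)\le Ce^{-cn},\qquad
\bigl\|z_{ij}(K)/z_{ij}(G)\bigr\|_{cn}\le C .
\]
\end{lemma}

\section{Proofs}\label{sec:proofs}

Subsections~\ref{ss:lower} and~\ref{ss:lyap} prove Theorems~\ref{thm:lower} and~\ref{thm:speed}. The remaining ones prove Theorem~\ref{thm:ldp}.

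\subsection{Proof of Theorem~\ref{thm:lower}}\label{ss:lower}
We change the conditional law of some weight matrices, given the earlier layers and possibly some auxiliary randomness. Call the new law $\tilde\PP$. If the conditional relative entropies sum to at most $\mathcal H$, the chain rule and the entropy inequality give, for every event $E$,
\begin{equation}\label{eq:entropy}
\log\PP(E)\ge-\frac{\mathcal H+\log2}{\tilde\PP(E)} .
\end{equation}
We call $\mathcal H$ the \emph{cost}. We also use that a uniform unit vector $\be$ of $\R^d$ satisfies
\begin{equation}\label{eq:sphere}
\PP\bigl(|\langle\be,\psi\rangle|<t|\psi|/\sqrt d\bigr)\le Ct\qquad(\psi\in\R^d,\ t>0).
\end{equation}
Let $\bu=((-1)^c)_{c\le n}$ and $\bs_\pm=\lim_{t\to\infty}\sigma(\pm t\bu)$.

\begin{lemma}[Amplification]\label{lem:amp}
Let Assumptions~\ref{A1} and~\ref{A2} hold, fix $\eta\in(0,1)$, and let $n$ be large. Let $1\le k_0\le n$ and $\max\{1,\log k_0\}\le T\le\sqrt n$. Condition on the layers before $\ell$, and let $\be$ be a unit vector. One can change the laws of $W^{(\ell)},\dots,W^{(\ell+T-1)}$, at cost at most $C_\eta nT$, so that
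\[
\tilde\E\min_\pm\frac1n\bigl|\phi_i^{(\ell+T-1)}-\bs_\pm\bigr|^2\le\eta
\qquad\text{for every $i$ with }|\langle\be,\psi_i^{(\ell)}\rangle|\ge\eta k_0^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\be_1=\be$. For $j\ge2$ let $\be_j$ equal $\bu/\sqrt n$ in the block $m=0$ and vanish in the other blocks. Add $\theta\,\bu\be_j^\top$ to $W^{(\ell+j-1)}$ for $1\le j\le T$. The cost is $\theta^2nT/2$.

Fix a site $i$ as in the statement and put $a_j=\theta\langle\be_j,\psi_i^{(\ell+j-1)}\rangle$. Given the past, $h_i^{(\ell+j-1)}$ has law $\CN(a_j\bu,q\mathbf I)$ for some $q\le g^2$. Hence
\[
\frac{a_{j+1}}\theta=\frac{g}{n\sqrt M}\bigl\langle\bu,\phi_i^{(\ell+j-1)}\bigr\rangle
\]
is within $Cn^{-1/2}$, in conditional $L^2$, of $\frac{g}{2\sqrt M}\E_Z[\sigma(\sqrt qZ+a_j)-\sigma(\sqrt qZ-a_j)]$. By Assumption~\ref{A2}, applied on the event $|\sqrt qZ|\le c_\sigma/2$, this number has modulus at least $2c_1\min\{|a_j|,1\}$ for a constant $c_1>0$.

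Take $U\ge1$, $U_j=U\min\{1,(e^j/k_0)^{1/2}\}$ and $\theta=2U/\min\{\eta,c_1\}$. Then $|a_1|\ge U_1$. If $|a_j|\ge U_j$, Chebyshev's inequality gives
\[
|a_{j+1}|\ge\theta c_1\min\{U_j,1\}\ge2U_j\ge U_{j+1}
\]
outside conditional probability $C(1+U_j^{-2})/n$. These probabilities sum to at most $C(n^{-1/2}+U^{-2})$. Outside the exceptional events $|a_T|\ge U_T=U$. It remains to choose $U$ large in terms of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $L\le2\lceil\log k\rceil$, take $T=L$ and $k_0=1$. Otherwise take $T=\lceil\log k\rceil$ and $k_0=k$. In both cases $T\le CT_*$, condition \eqref{eq:alive} applies to $\ell=L-T+1$, and the patches $\psi_i^{(\ell)}$ lie in a nonzero subspace of dimension at most $C_0Mk_0$. Let $\be$ be a uniform unit vector of this subspace. By \eqref{eq:alive} and \eqref{eq:sphere}, the expected fraction of sites to which Lemma~\ref{lem:amp} does not apply is at most $\eps+C\eta/\sqrt\delta$. Since $g^2|\bs_\pm|^2/n=q_\infty+O(1/n)$,
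\[
\tilde\E|\CK-q_\infty|\le g^2\eps+C\bigl(\eta/\sqrt\delta+\sqrt\eta+1/n\bigr)\le2g^2\eps
\]
for small $\eta$ and large $n$. Markov's inequality and \eqref{eq:entropy} complete the proof.
\end{proof}

\subsection{A Lyapunov function and the proof of Theorem~\ref{thm:speed}}\label{ss:lyap}
From now on Assumptions~\ref{A1}, \ref{A3} and~\ref{A4} hold and $n$ is large. Fix any $\delta\in(0,\frac12)$ such that
\begin{equation}\label{eq:delta}
\rho_1<(1-\delta)^2,\qquad q^*\sqrt\delta/(1-\delta)\le d_* .
\end{equation}
A pair $(i,j)$ is \emph{regular} for $K$ if $z_{ij}(K)>1-\delta$. A site $i$ is regular if $(i,i)$ is, and then $|q_i-q^*|\le2\delta q^*$. By \eqref{eq:delta}, the bounds \eqref{eq:local} apply to regular sites and to regular pairs of regular sites. A pair or site \emph{falls} if it is regular for $K$ but not for $G$. Choose $\theta\ge1$ with $\chi^{-\theta}\le1/(8M)$, and set
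\[
\omega_{ij}(K)=z_{ij}(K)^{-\theta}\,\mathbf 1\{z_{ij}(K)\le1-\delta\}.
\]
Quasi-concavity and \eqref{eq:conv} give
\begin{equation}\label{eq:omegaconv}
\omega_{ij}(K^{(\ell+1)})\le\sum_{m\in\CM}\omega_{i+m,j+m}(G^{(\ell)}).
\end{equation}
By Assumption~\ref{A4} and Lemma~\ref{lem:repel}, all these quantities are almost surely finite.

\begin{lemma}\label{lem:omega}
One has $\E\,\omega_{ij}(G)\le\omega_{ij}(K)/(4M)+Ce^{-cn}$. Moreover, let $p=\eta^2n$ with $\eta$ small and $n\ge n_0(\eta)$. Let $\mathcal I$ be a set of at most $Q$ pairs, of which $\Theta Q$ fall. Then, with $C$ independent of $\eta$,
\[
\Bigl\|\frac1Q\sum_{\mathcal I}\omega_{ij}(G)\Bigr\|_p\le\frac1{4MQ}\sum_{\mathcal I}\omega_{ij}(K)+C\|\Theta\|_{2p}+Ce^{-2p}.
\]
\end{lemma}

\begin{proof}
Put $\xi_{ij}=(z_{ij}(K)/z_{ij}(G))^\theta$. For small $\eta$, Lemma~\ref{lem:repel} gives $\|\xi_{ij}\|_{2p}\le C$. If the pair is not regular for $K$, then $\omega_{ij}(G)\le\xi_{ij}\omega_{ij}(K)$ and
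\[
\|\xi_{ij}\|_p\le\chi^{-\theta}+C(Ce^{-cn})^{1/(2p)}\le\frac1{4M}.
\]
If it is regular, then $\omega_{ij}(G)\le2^\theta\xi_{ij}\mathbf 1\{(i,j)\text{ falls}\}$, and it falls with probability at most $Ce^{-cn}$. This proves the first claim. For the second, H\"older's inequality gives
\[
\frac1Q\sum_{\mathcal I}\xi_{ij}\mathbf 1\{(i,j)\text{ falls}\}\le\Bigl(\frac1Q\sum_{\mathcal I}\xi_{ij}^{2p}\Bigr)^{1/(2p)}\Theta^{1-1/(2p)} .
\]
The first factor has bounded $L^{2p}$ norm and the second is at most $e(\Theta+e^{-2p})$. Conclude by the Cauchy--Schwarz and Minkowski inequalities.
\end{proof}

We set aside the pairs affected by a very degenerate part of the input. For a small $\iota>0$, chosen below, let
\[
\CE_1=\{(i,j):z_{ij}(K^{(1)})\ge e^{-\iota L}\},\qquad
\CE_{\ell+1}=\{(i,j):(i+m,j+m)\in\CE_\ell\ \ \forall m\in\CM\}.
\]
Both $z_{ii}$ and $z_{ij}$ are at least $c\,(q_iq_j-K_{ij}^2)$. By Assumption~\ref{A4} and \eqref{eq:sumset}, for all $v\in\Lambda$ and $\ell\le L+1$ the fraction of sites $i$ with $(i,i+v)\notin\CE_\ell$ is at most
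\[
\fe:=\min\{1,\,C(L+1)^Me^{-\alpha\iota L}\}.
\]
Define
\[
A_\ell=\frac1N\sum_{(i,i)\in\CE_\ell}\omega_{ii}(K^{(\ell)}),\qquad
D_\ell=\frac1{N^2}\sum_{(i,j)\in\CE_\ell,\ i\ne j}\omega_{ij}(K^{(\ell)}).
\]
The fraction of irregular sites is at most $A_\ell+\fe$. The fraction of irregular off-diagonal pairs is at most $D_\ell+\fe$.

\begin{proposition}\label{prop:lyap}
There are constants $\varrho\in(0,1)$, $c_A,c_D\ge1$ and $\eta,\iota,c,C>0$ with the following property. Put
\[
\Psi_\ell=B(K^{(\ell)})+c_D\sqrt{D_\ell}+c_AA_\ell,\qquad p=\eta^2n,\qquad\ff=k^{-1/2}+e^{-cL}.
\]
Then $\sqrt\fe\le C\ff$ and, for $n$ large,
\begin{align}
\E[\Psi_{\ell+1}^p\mid\CF_{\ell-1}]^{1/p}&\le\varrho\Psi_\ell+C\ff&&(1\le\ell\le L),\label{eq:drift}\\
\|\Psi_\ell\|_p&\le C\ff&&(L/2\le\ell\le L+1),\label{eq:moment}\\
\max_v\av_i\E\bigl|K^{(\ell)}_{i,i+v}-q^*\mathbf 1_{\{v=0\}}\bigr|&\le C\ff&&(L/2\le\ell\le L+1).\label{eq:typical}
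\end{align}
\end{proposition}

\begin{proof}
For any $\iota>0$ we have $\sqrt\fe\le C\ff$ with suitable $c,C$. Condition on $\CF_{\ell-1}$ and drop the index $\ell$. Write $B=B(K)$, and use primes for layer $\ell+1$. Below, $\eps\in(0,1)$ is a further parameter. The constant $C_1\ge1$ does not depend on $\eps,\eta,\iota$, whereas the constants multiplying $\ff$ may. By Lemma~\ref{lem:fluct},
\begin{equation}\label{eq:XY}
\|X^2\|_{4p}+\|Y\|_{4p}\le C(n^{-1/2}+\eta B).
\end{equation}

\emph{Sites.} The map $V$ sends the closure of the interval of regular variances into its interior. A falling site therefore has $|G_{ii}-\bar G_{ii}|\ge c$, and the fraction of falling sites is at most $CX^2$. By \eqref{eq:omegaconv} and Lemma~\ref{lem:omega},
\begin{equation}\label{eq:A}
\|A'\|_p\le\tfrac14A+C_1\eta B+C\ff .
\end{equation}

\emph{Pairs.} Let $\mathcal B$ be the set of sites that are irregular for $K$ or for $G$. Its density satisfies $\fb\le A+\fe+CX^2$. Consider a falling pair with $i\neq j$ and $i\notin\mathcal B$. Since $G_{ii}\ge q^*/2$, we have $G_{ij}^2\ge\delta G_{ii}G_{jj}$. If also $j\notin\mathcal B$, then
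\[
|G_{ij}|\ge(1-\delta)q^*\sqrt\delta,\qquad|\bar G_{ij}|\le\rho_1q^*\sqrt\delta/(1-\delta),
\]
so $|G_{ij}-\bar G_{ij}|\ge c$ by \eqref{eq:delta}. If $j\in\mathcal B$, we use $\av_iG_{ij}^2\le\lambda_1(G)G_{jj}$. It shows that, for each such $j$, the fraction of possible $i$ is at most $C\lambda_1(G)\le C(B+Y)$. The pairs with both sites in $\mathcal B$ have density $\fb^2$. Altogether, the fraction $\Theta$ of falling off-diagonal pairs satisfies
\[
\Theta\le C\bigl(Y^2+\fb(B+Y)+\fb^2\bigr),\qquad\text{so that}\qquad\sqrt\Theta\le C(Y+\eps B+\fb/\eps).
\]
Using $\|\sqrt{D'}\|_p\le\|D'\|_p^{1/2}$, \eqref{eq:omegaconv}, Lemma~\ref{lem:omega} and \eqref{eq:XY}, we get
\begin{equation}\label{eq:D}
\|\sqrt{D'}\|_p\le\tfrac12\sqrt D+C_1(\eps+\eta/\eps)B+C_1A/\eps+C\ff .
\end{equation}

\emph{Frobenius norm.} By \eqref{eq:conv}, $B'\le B(\bar G)+Y$. For regular pairs of distinct regular sites use \eqref{eq:local}. For pairs containing an irregular site use \eqref{eq:mehler} and $\av_iK_{ij}^2\le g^2B$. Bound the other entries of $\bar G$ by $g^2$. This gives
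\[
B(\bar G)^2\le\rho_1^2B^2+CB(A+\fe)+C(D+\fe+1/N),
\]
and hence
\begin{equation}\label{eq:B}
\|B'\|_p\le(\rho_1+C_1\eta)B+C_1A+C_1\sqrt D+C\ff .
\end{equation}

\emph{Conclusion.} Take $c_D=4C_1$ and $c_A=2(C_1+4C_1^2/\eps)$, and add \eqref{eq:A}--\eqref{eq:B} with the weights of $\Psi$. The coefficients of $\sqrt D$ and $A$ are $\frac34c_D$ and $\frac34c_A$. The coefficient of $B$ is
\[
\rho_1+C_1\eta+4C_1^2(\eps+\eta/\eps)+c_AC_1\eta .
\]
It is less than $1$ if we choose first $\eps$ and then $\eta$ small. This proves \eqref{eq:drift} with some $\varrho\in[\frac34,1)$ that does not depend on $\iota$. Now choose $\iota$ so that $e^{\iota\theta}\le\varrho^{-1/8}$. Since $\Psi_1\le Ce^{\iota\theta L}$, iteration gives \eqref{eq:moment}, after decreasing $c$.

In the same way, \eqref{eq:omegaconv} and the first claim of Lemma~\ref{lem:omega} give, for every $v$ and $\ell\ge L/4$,
\[
\av_i\PP\bigl((i,i+v)\text{ is irregular for }K^{(\ell)}\bigr)\le\fe+4^{1-\ell}e^{\iota\theta L}+Ce^{-cn}\le C\ff .
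\]
Let $u_\ell$ be the left-hand side of \eqref{eq:typical}. By \eqref{eq:conv}, \eqref{eq:local} and $\E|G_{ij}-\bar G_{ij}|\le g^2n^{-1/2}$, we have $u_{\ell+1}\le\rho_1u_\ell+C\ff$ for $\ell\ge L/4$. This gives \eqref{eq:typical}, after decreasing $c$ once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Choose $\delta$ so that also $2\delta q^*\le\eps/2$. Then $|\CK-q^*|\le\eps/2+g^2(\Psi_{L+1}+\fe)$. By \eqref{eq:moment} and Markov's inequality,
\[
\PP(|\CK-q^*|>\eps)\le(C\ff/\eps)^{\eta^2n}.
\]
Since $\ff\le2e^{-cT_*}$, the upper bound follows for large $T_*$. For the lower bound apply Theorem~\ref{thm:lower}, noting that $q_\infty=g^2$. Condition \eqref{eq:alive} holds with an arbitrarily small right-hand side, for a small enough threshold and large $T_*$. This follows from Assumption~\ref{A4} for $\ell=1$, and from \eqref{eq:typical} for $\ell\ge L/2$.
\end{proof}

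\subsection{Growth of a spike in one layer}
Proposition~\ref{prop:lyap} loses constant factors. To recover them we follow the top of the spectrum, and discard a few sites at each layer. Put
\[
R=\lceil\log^4k\rceil,\qquad F(K)=\lambda_1(K)+\dots+\lambda_R(K)\le\sqrt R\,B(K).
\]
The function $F$ is subadditive and does not increase on passing to a principal submatrix.

We need the following inequality. If $\mathbf v_1,\dots,\mathbf v_n$ are independent random vectors in a Euclidean unit ball and $\Sigma=\frac1n\sum_c\mathbf v_c\mathbf v_c^\top$, then
\begin{equation}\label{eq:rudelson}
\E\|\Sigma-\E\Sigma\|_{\rm op}\le C\sqrt{\frac{\log n}{n}}\,\bigl(\E\|\Sigma\|_{\rm op}\bigr)^{1/2}.
\end{equation}
This is Rudelson's lemma \cite{Oliveira,Rudelson}, applied after symmetrization in the span of the $n$ vectors.

\begin{lemma}\label{lem:spike}
Fix $\rho'\in(\rho,1)$ and a sufficiently small $d_0>0$, and let $k$ be large. Suppose that $|K_{ii}-q^*|\le d\le d_0$ for all $i\in S$. On an extension of the probability space there are a random set $S'\subset S$ and a random variable $y$ with the following properties. The variable $y$ is a convex combination of variables with law $\chi^2_n/n$. For all $i\in S'$,
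\begin{equation}\label{eq:sa}
|G_{ii}-q^*|\le\rho_1d+\log^{-2}k .
\end{equation}
With probability at least $1-3e^{-n\log^2k}$, the restriction $G'$ of $G$ to $S'$ satisfies
\begin{align}
|S\setminus S'|/N&\le\log^{-M-2}k+(\log k)^C\bigl(F(K)+k^{-1}\bigr),\label{eq:sd}\\
B(G')&\le(1+Cd)B(K)+(\log k)^C\bigl(F(K)+k^{-1/2}\bigr),\label{eq:sb}\\
F(G')&\le\rho'\max\{y,1\}F(K)+(\log k)^C\bigl(B(K)^2+k^{-1}\bigr).\label{eq:sc}
\end{align}
\end{lemma}

\begin{proof}
Write $\lambda_R=\lambda_R(K)$, and split $K=K_1+K_0$, where $K_1$ is the positive part of the symmetric matrix $K-N\lambda_R\mathbf I$. Then
\begin{equation}\label{eq:split}
F(K)=\tr K_1/N+R\lambda_R,\qquad\lambda_1(K_0)\le\lambda_R,\qquad B(K_0)\le B(K).
\end{equation}
Realize $h_{c,:}=\mu_c+\zeta_c$ with independent $\mu_c\sim\CN(0,K_1)$ and $\zeta_c\sim\CN(0,K_0)$. Put $y=\sum_c|\mu_c|^2/(n\tr K_1)$. Diagonalizing $K_1$ shows that $y$ has the stated form. If $K_1=0$, let $y$ be an independent $\chi^2_n/n$ variable. Define
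\begin{align*}
S_0&=\Bigl\{i\in S:(K_1)_{ii}\le d_0,\ \ \frac1N\sum_j(K_0)_{ij}^2\le B(K)^2\log^{M+2}k\Bigr\},\\
S'&=\{i\in S_0:|G_{ii}-\bar G_{ii}|\le\log^{-2}k\}.
\end{align*}
Then \eqref{eq:sa} follows from \eqref{eq:local}. Lemma~\ref{lem:fluct} with $p=n\log^2k$ shows that, outside probability $2e^{-n\log^2k}$,
\[
X^2\le C\bigl(n^{-1}+F(K)\log^2k\bigr),\qquad Y\le C\bigl(n^{-1/2}+F(K)\log^2k\bigr).
\]
Markov's inequality over the sites now gives \eqref{eq:sd}, and \eqref{eq:mehler} gives \eqref{eq:sb}.

To prove \eqref{eq:sc}, restrict $G$ to $S_0$ and condition on $\mu=(\mu_c)_c$. Fix $\rho''\in(\rho,\rho')$. For $i\in S_0$ the variance $t_i=(K_0)_{ii}$ is within $2d_0$ of $q^*$, so $g^2b(t_i)^2\le\rho''$ if $d_0$ is small. We have $\E[G\mid\mu]=G_1+G_0$, where
\[
(G_1)_{ij}=\frac{g^2}n\sum_cf_{t_i}(\mu_{ci})f_{t_j}(\mu_{cj}),\qquad
G_0=\frac{g^2}n\sum_c\operatorname{Cov}\bigl(\sigma(\mu_c+\zeta_c)\mid\mu\bigr).
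\]
By \eqref{eq:ft}, $\tr G_1\le\rho''y\tr K_1$. By Mehler's formula, the $(i,j)$ entry of the $c$-th covariance equals $f'_{t_i}(\mu_{ci})f'_{t_j}(\mu_{cj})(K_0)_{ij}$, up to an error of modulus at most $(K_0)_{ij}^2/(t_it_j)$. The operator norm of the error matrix is at most its largest absolute row sum. Hence \eqref{eq:ft} and the definition of $S_0$ give
\[
\lambda_1(G_0)\le\rho''\lambda_R+CB(K)^2\log^{M+2}k .
\]
Together with \eqref{eq:split}, this yields
\begin{equation}\label{eq:Fmean}
F(\E[G\mid\mu])\le\rho''\max\{y,1\}F(K)+CRB(K)^2\log^{M+2}k .
\end{equation}

It remains to compare $G$ with its conditional mean. By \eqref{eq:rudelson}, the number $u=\E[F(G)\mid\mu]^{1/2}$ satisfies $u^2\le F(\E[G\mid\mu])+CR\sqrt{\log n/n}\,u$. Thus
\[
u\le F(\E[G\mid\mu])^{1/2}+CR\sqrt{\log k/k}.
\]
Next, $\sqrt{F(G)}$ equals $g/\sqrt{nN}$ times the maximum of the Frobenius norm of $[\sigma(h_{c,i})]\,\mathsf P$ over orthogonal projections $\mathsf P$ of rank at most $R$. It is therefore a $g\sqrt{\lambda_R/n}$-Lipschitz function of the standard Gaussians that generate the $\zeta_c$. By Gaussian concentration, outside probability $e^{-n\log^2k}$,
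\[
\sqrt{F(G)}\le u+g\sqrt{2\lambda_R}\,\log k\le u+C\sqrt{F(K)}/\log k .
\]
Insert \eqref{eq:Fmean} and square, using $\rho''<\rho'$ to absorb the cross terms. This gives \eqref{eq:sc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ldp}: upper bound}
Fix $s\in(0,\kappa)$ and $\eps\in(0,\frac18)$. By Stirling's formula,
\[
\frac1n\log\E(\chi_n^2/n)^{sn}\longrightarrow\max_{y\ge1}\{s\log y-H(y)\}.
\]
By \eqref{eq:kappa}, this limit is smaller than $s\log(1/\rho)$. We may thus choose $\rho'\in(\rho,1)$ such that, for large $n$,
\begin{equation}\label{eq:kesten}
\E\bigl(\rho'\max\{\chi_n^2/n,1\}\bigr)^{sn}\le e^{-cn}.
\end{equation}
Take $d_0$ as in Lemma~\ref{lem:spike}, and apply Proposition~\ref{prop:lyap} with $2\delta q^*\le d_0$. Let $T=\lceil C_T\log k\rceil$, with $C_T$ a large constant, and $\CT=\{L-T+1,\dots,L\}$. Eventually $T\le L/2$ and $\ff\le2k^{-1/2}$. The constants $c$ in the exponents below do not depend on $C_T$.

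\emph{Step 1: discarding sites.} For each starting layer $\tau\in\CT$ we define sets $S^\tau_\tau,\dots,S^\tau_{L+1}$. Let $S^\tau_\tau$ consist of the regular sites of $K^{(\tau)}$. Given $S^\tau_\ell$, apply Lemma~\ref{lem:spike} to the restriction of $K^{(\ell)}$ to this set. It provides a set $S'$ and a variable $y^\tau_\ell$, and we put
\[
S^\tau_{\ell+1}=\{i:i+\CM\subset S'\}.
\]
The auxiliary variables of layer $\ell$ are sampled given $\CF_\ell$, independently for different $\tau$ and independently of later weights.

By \eqref{eq:conv} and \eqref{eq:sa}, we have $|K^{(\ell)}_{ii}-q^*|\le d_{\ell-\tau}$ on $S^\tau_\ell$, where $d_{j+1}=\rho_1d_j+\log^{-2}k$. For large $k$ we have $d_j\le d_0$, so the lemma applies at every step, and $\sum_{j\le T}d_j\le C$. The restriction of $K^{(\ell+1)}$ to $S^\tau_{\ell+1}$ is an average of principal submatrices of $G'$, so it inherits \eqref{eq:sb} and \eqref{eq:sc}. Outside probability $3T^2e^{-n\log^2k}$, the bounds \eqref{eq:sd}--\eqref{eq:sc} hold for all $\tau$ and $\ell$.

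\emph{Step 2: choosing the starting layer.} Put $w_\ell=\rho'\max_{\tau\le\ell}\max\{y^\tau_\ell,1\}$. By Jensen's inequality and \eqref{eq:kesten}, the conditional expectation of $w_\ell^{sn}$ given the past is at most $Te^{-cn}\le e^{-cn/2}$. Therefore
\begin{equation}\label{eq:budget}
\prod_{\ell\in\CT}\max\{w_\ell,1\}\le k^{1-6\eps}
\end{equation}
outside probability $2^Tk^{-(1-6\eps)sn}$.

Call $\tau\in\CT$ \emph{shadowed} if $w_\tau\cdots w_\ell>1$ for some $\ell\in[\tau,L]$. Proceeding from left to right, we can cover the shadowed layers by disjoint intervals on each of which the product of the $w_\ell$ exceeds $1$. For a fixed set $\mathcal J\subset\CT$, we have $\PP(\prod_{\mathcal J}w_\ell>1)\le e^{-cn|\mathcal J|}$. Hence fewer than $T/3$ layers are shadowed, outside probability $2^Te^{-cnT/3}$.

Let $\nu$ be the number of $\ell\in\CT$ with $\Psi_\ell>k^{-1/2+\eps}$, and put $\tilde\Psi_\ell=\Psi_\ell+k^{-1/2+\eps/2}$. By \eqref{eq:drift}, the conditional $L^p$ norm of $\tilde\Psi_{\ell+1}/\tilde\Psi_\ell$ is always at most $1+o(1)$. At the layers counted by $\nu$ it is at most $\varrho+o(1)$. Thus
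\[
\E\bigl[\varrho^{-p\nu}\tilde\Psi_{L+1}^p\bigr]\le e^{o(pT)}\,\E\tilde\Psi_{L-T+1}^p .
\]
Since $\tilde\Psi_{L+1}\ge k^{-1/2+\eps/2}$, the bound \eqref{eq:moment} gives $\E\varrho^{-p\nu}\le e^{o(pT)}$. So $\nu<T/3$ outside probability $e^{-cnT}$.

Choose $C_T$ large. Outside probability $\exp\{-((1-6\eps)s-o(1))\,n\log k\}$, the bounds of Step~1 hold, \eqref{eq:budget} holds, and some $\tau\in\CT$ is not shadowed and has $\Psi_\tau\le k^{-1/2+\eps}$.

\emph{Step 3: the spike stays small.} Work on this event and fix such a $\tau$. Let $F_\ell$ and $B_\ell$ be the values of $F$ and $B$ on the restriction of $K^{(\ell)}$ to $S_\ell^\tau$. Then $B_\tau\le k^{-1/2+\eps}$ and $F_\tau\le\sqrt R\,k^{-1/2+\eps}$. Put $\Pi_\ell=\prod_{\tau\le j<\ell}\max\{w_j,1\}$. We claim that
\begin{equation}\label{eq:claim}
F_\ell\le F_\tau+k^{-1+3\eps}\Pi_\ell\qquad(\tau\le\ell\le L+1).
\end{equation}
Suppose this holds up to layer $\ell$. For $\tau\le j\le\ell$, iteration of \eqref{eq:sb} gives
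\[
B_j\le(\log k)^C\bigl(k^{-1/2+\eps}+k^{-1+3\eps}\Pi_j\bigr).
\]
By \eqref{eq:budget}, it follows that $B_j^2+k^{-1}\le(\log k)^Ck^{-1+2\eps}\Pi_j$. Iteration of \eqref{eq:sc} then gives
\[
F_{\ell+1}\le F_\tau\,w_\tau\cdots w_\ell+(\log k)^Ck^{-1+2\eps}\sum_{j=\tau}^\ell\Pi_j\,w_{j+1}\cdots w_\ell .
\]
The first product is at most $1$ because $\tau$ is not shadowed. Each term of the sum is at most $\Pi_{\ell+1}$. This proves \eqref{eq:claim} for large $k$.

Consequently $F_\ell\le F_\tau+k^{-3\eps}$ for all $\ell$. By \eqref{eq:sd}, each application of Lemma~\ref{lem:spike} removes a fraction at most $2\log^{-M-2}k$ of the sites. The complement of $S^\tau_\tau$ has density at most $\Psi_\tau+\fe$, which obeys the same bound. By \eqref{eq:sumset}, the complement of $S^\tau_{L+1}$ has density at most $2(T+1)^{M+1}\log^{-M-2}k=o(1)$. Hence $|\CK-q^*|\le d_0+o(1)$.

The parameter $d_0$ can be taken arbitrarily small. Letting $s\uparrow\kappa$ and $\eps\downarrow0$, we obtain
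\[
\limsup\frac{\log\PP(\CK\in U)}{n\log k}\le-\kappa
\]
for every closed set $U$ that does not contain $q^*$. \qed

\subsection{Proof of Theorem~\ref{thm:ldp}: lower bound}
The main step amplifies one direction at the optimal rate, for as long as the network responds linearly to it.

\begin{lemma}\label{lem:optimal}
In the setting of Theorem~\ref{thm:ldp}, fix $\eps\in(0,\frac18)$. There is an integer $J\le C\log k$ with the following property. For $L/2\le\ell_0\le L-J$ one can change the laws of $W^{(\ell_0)},\dots,W^{(\ell_0+J-1)}$ at cost at most $(\kappa+o(1))n\log k$, and choose a unit vector $\be$ before layer $\ell_0+J$, so that
\[
\av_i\tilde\PP\bigl(|\langle\be,\psi_i^{(\ell_0+J)}\rangle|<k^{-2\eps}\bigr)\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
\emph{The change of law.} Let $y$ attain the minimum in \eqref{eq:kappa}. Put $y_0=\sqrt{\log k}$, $y_j=y$ for $j\ge1$, and $\gamma_j=\prod_{l<j}\sqrt{\rho y_l}$. Let $J$ be the first index with $\gamma_J\ge k^{1/2-\eps}$. Then $J\to\infty$ and $J\le1+\log k/\log(\rho y)$.

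Let $\be_0$ be a uniform unit vector in a subspace that contains all patches of layer $\ell_0$ and has dimension $\min\{nM,N\}\in[k,Mk]$. For $0\le j<J$, give $\xi_j=W^{(\ell_0+j)}\be_j$ the law $\CN(0,y_j\mathbf I)$, leave the matrix unchanged on $\be_j^\perp$, and set
\[
\be_{j+1}=\frac{(\xi_j,\dots,\xi_j)}{\sqrt M\,|\xi_j|}.
\]
The cost is $n\sum_{j<J}H(y_j)\le(\kappa+o(1))n\log k$. We take $\be=\be_J$.

Put $a_j(u)=\langle\be_j,\psi_u^{(\ell_0+j)}\rangle$ for $u\in\Lambda$, and let $\CA a(u)=\frac1M\sum_{m}a(u+m)$. In layer $\ell_0+j$ we have $h_u=a_j(u)\xi_j+\zeta_u$. Given the past, the channels of $\zeta$ are independent of each other and of $\xi_j$, with law $\CN(0,K^{(\ell_0+j)}-a_ja_j^\top)$. Moreover,
\[
a_{j+1}=\CA s_j,\qquad s_j(u)=\frac{g}{\sqrt n\,|\xi_j|}\bigl\langle\xi_j,\sigma(h_u)\bigr\rangle .
\]
Write $s_j=\bar s_j+\nu_j$, where $\bar s_j$ is the conditional mean given the past and $\xi_j$.

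\emph{Linearization.} Let $i$ be an independent uniform site, and put $\CC_j=i+(J-j)\CM$. By \eqref{eq:sumset}, $|\CC_j|\le(\log k)^C$. Define
\[
\hat a_j=a_j/\gamma_j,\qquad\Delta_j=\max_{u,u'\in\CC_j}\bigl|K^{(\ell_0+j)}_{uu'}-q^*\mathbf 1_{\{u=u'\}}\bigr|.
\]
Let $j_*$ be the first $j\le J$ with $\Delta_j>k^{-\eps}$ or $\max_{\CC_j}|\hat a_j|>k^{-1/2+\eps/4}$, and let $j_*=\infty$ if there is none. By \eqref{eq:typical} and $\E a_0(u)^2\le g^2/k$, with probability $1-o(1)$ we have
\[
\Delta_0\le k^{-1/4},\qquad\max_{\CC_0}|a_0|\le k^{-1/2+\eps/8}.
\]

Let $j<\min\{j_*,J\}$. Then $|a_j|\le k^{-3\eps/4}$ on $\CC_j$, and the restriction of $K^{(\ell_0+j)}$ to $\CC_j$ has operator norm at most $2q^*$. By the Poincar\'e inequality, for weights $(p_u)$ supported in $\CC_j$,
\begin{equation}\label{eq:noise}
\tilde\E\Bigl[\Bigl(\sum_up_u\nu_j(u)\Bigr)^2\Bigm|\text{past},\,\xi_j\Bigr]\le\frac Cn\sum_up_u^2 .
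\end{equation}
By Chebyshev's inequality, each of the following holds outside conditional probability $Ck^{-\eps/4}$, for given $u,u'\in\CC_j$:
\begin{itemize}
\item $\bigl||\xi_j|^2/(ny_j)-1\bigr|\le k^{-1/4}$ and $\sum_c\xi_{j,c}^4\le4ny_j^2$;
\item $|\nu_j(u)|\le k^{-1/2+\eps/8}$;
\item $G^{(\ell_0+j)}_{uu'}$ is within $k^{-1/4}$ of its conditional mean given the past.
\end{itemize}
With probability $1-o(1)$, all of them hold for all such $j,u,u'$. Work on this event. Given only the past, the channels of $h$ are independent centered Gaussians with covariance $K^{(\ell_0+j)}+(y_j-1)a_ja_j^\top$. Hence \eqref{eq:local} and \eqref{eq:conv} give
\[
\Delta_{j+1}\le\Delta_j+y_jk^{-3\eps/2}+k^{-1/4}.
\]
With $t=K^{(\ell_0+j)}_{uu}-a_j(u)^2=q^*+O(k^{-\eps})$, the bound \eqref{eq:ft} gives
\[
\bar s_j(u)=\frac g{\sqrt n\,|\xi_j|}\sum_c\xi_{j,c}\,f_t\bigl(a_j(u)\xi_{j,c}\bigr)=\sqrt{\rho y_j}\,a_j(u)\bigl(1+O(k^{-\eps})\bigr).
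\]
Therefore, on $\CC_{j+1}$,
\[
\hat a_{j+1}=\CA\bigl(\hat a_j+\nu_j/\gamma_{j+1}\bigr)+O(k^{-1/2-3\eps/4}).
\]
The operator $\CA$ contracts the supremum norm and $J\le C\log k$. These two recursions thus show that $j_*=\infty$, and that
\begin{equation}\label{eq:linear}
\hat a_J(i)=\CA^Ja_0(i)+\sum_{j<J}\frac{\CA^{J-j}\nu_j(i)}{\gamma_{j+1}}\mathbf 1_{\{j<j_*\}}+O(k^{-1/2-\eps/2}).
\end{equation}

\emph{The first term dominates.} Let $\pi_j$ be the Euclidean norm of a row of $\CA^j$. By \eqref{eq:sumset}, $\pi_J^2\ge(J+1)^{-M}$. By Parseval's identity, $\pi_j^2$ is the average of the $2j$-th powers of the moduli of the eigenvalues of $\CA$. Jensen's inequality then gives
\[
\pi_{J-j}^2\le(\pi_J^2)^{1-j/J}\le\pi_J^2\,(J+1)^{Mj/J}.
\]
The sum in \eqref{eq:linear} is a martingale, and $\gamma_{j+1}^2=\rho y_0(\rho y)^j$ with $\rho y>1$. Since $(J+1)^{M/J}\to1$, \eqref{eq:noise} bounds its second moment by $C\pi_J^2/(ky_0)$.

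On the other hand, $\CA^Ja_0(i)=\langle\be_0,\psi\rangle$, where $\psi=\sum_u(\CA^J)_{iu}\psi^{(\ell_0)}_u$ satisfies $|\psi|^2\ge q^*\pi_J^2-\Delta_0$. By \eqref{eq:sphere}, with probability $1-o(1)$ this term has modulus at least $y_0^{-1/4}\pi_Jk^{-1/2}$. The other two terms of \eqref{eq:linear} are of smaller order in probability. Hence, with probability $1-o(1)$,
\[
|a_J(i)|\ge\tfrac12\gamma_J\,y_0^{-1/4}\pi_Jk^{-1/2}\ge k^{-2\eps}.\qedhere
\]
\end{proof}

We can now conclude. By the upper bound, every neighborhood of $q^*$ has probability tending to one. It remains to treat an open set $O$ containing a point $q\in(0,g^2)$. Choose $y'>0$ with $V(g^2y')=q$, and fix small $\eta,\eps>0$. We change the law of the weights in three consecutive stages, which end at layer $L$.

The first stage is that of Lemma~\ref{lem:optimal}. The second is that of Lemma~\ref{lem:amp}, with $k_0=k^{4\eps}$ and $T=\lceil4\eps\log k\rceil$. For $\tanh$ we have $\bs_\pm=\pm\bu$, so after these two stages
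\[
\av_i\tilde\E\min_\pm\frac1n\bigl|\phi_i^{(L-1)}\mp\bu\bigr|^2\le\eta+o(1).
\]
Let $\mathsf P$ be the orthogonal projection onto the $M$-dimensional space $(\R\bu)^M$. In the third stage, give the rows of $W^{(L)}$ the covariance $\mathbf I+(y'-1)\mathsf P$, at cost $nMH(y')$. The coordinates of $h_i^{(L)}$ are then conditionally independent, with variance
\[
|\psi_i^{(L)}|^2+(y'-1)|\mathsf P\psi_i^{(L)}|^2 .
\]
In mean, and on average over $i$, this variance is within $C\sqrt\eta+o(1)$ of $g^2y'$. Since $V$ is Lipschitz, $\tilde\E|\CK-q|\le C\sqrt\eta+o(1)$. So $\tilde\PP(\CK\in O)\ge1-C\sqrt\eta-o(1)$, where $C$ depends on $q$ and $O$ but not on $\eta,\eps$. By \eqref{eq:entropy},
\[
\liminf\frac{\log\PP(\CK\in O)}{n\log k}\ge-\frac{\kappa+4\eps C_\eta}{1-C\sqrt\eta}.
\]
Let $\eps\to0$ and then $\eta\to0$. This completes the proof of Theorem~\ref{thm:ldp}. \qed

\section{Conclusions}

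For the networks considered here, with a sigmoidal activation and a signal that does not die out, depth and image size raise the cost of saturation above order $n$ by at most a factor $\log n$. The chaotic $\tanh$ network attains this bound on non-degenerate inputs. When it is deep, the whole leading cost of a deviation is spent on building one macroscopic spike. This explains both the flat rate function and the discontinuous response of the posterior.

The upper bounds were proved for one input and for $\tanh$ without biases or pooling. For $L$ of order $\log k$ or smaller we have determined the order of the speed, but not the rate function. These extensions remain open.

\appendix

\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
We use the Maurey--Pisier inequality \cite{Pisier}. For a locally Lipschitz function $f$ of a standard Gaussian vector and $p\ge2$, it states that $\|f-\E f\|_p\le C\sqrt p\,\bigl\||\nabla f|\bigr\|_p$.

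Write $G=\frac{g^2}n\Xi^\top\Xi$, where $\Xi=\sigma(\mathbf Z\sqrt K)$ and $\mathbf Z$ is a standard Gaussian matrix with $n$ rows. In Frobenius norms, the map $\mathbf Z\mapsto\Xi$ is $\sqrt{N\lambda}$-Lipschitz. The columns of $\Xi$ have norm at most $\sqrt n$, and $g^2\|\Xi\|_{\rm op}^2=nN\lambda_1(G)$. It follows that
\[
|\nabla X|\le2g^2\sqrt{\lambda/n},\qquad|\nabla Y|\le2g\sqrt{\lambda\,\lambda_1(G)/n}.
\]
Every entry of $G$ has variance at most $g^4/n$, so $\E X$ and $\E Y$ are at most $g^2n^{-1/2}$. This proves the bound on $X$. By \eqref{eq:mehler}, $\lambda_1(G)\le g^2\lambda+Y$. Hence
\[
\|Y\|_p\le g^2n^{-1/2}+C\sqrt{p\lambda/n}\,\bigl(g^2\lambda+\|Y\|_p\bigr)^{1/2},
\]
which implies the bound on $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repel}]
\emph{Quasi-concavity.} This is clear for $z_{ii}$. For $i\ne j$, write $r=r_{ij}$. The function $1-r^2$ is quasi-concave because $\sqrt{q_iq_j}$ is concave. The function
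\[
q_j(1-r^2)=\min_{a\in\R}(q_j-2aK_{ij}+a^2q_i)
\]
is concave, and so is $q_i(1-r^2)$. Thus $z_{ij}$ is the minimum of two quasi-concave functions.

\emph{The tail bound.} We shall define a deterministic number $\bar z$ with three properties, where $z=z_{ij}(K)$:
\begin{itemize}
\item[(i)] $\bar z\ge z$;
\item[(ii)] $\bar z\ge\chi_1z$ if $z\le1-\delta/2$, for a constant $\chi_1>1$;
\item[(iii)] for every $\eta>0$, $z_{ij}(G)\ge(1-\eta)\bar z$ outside probability $Ce^{-c_\eta n}$.
\end{itemize}
By (i) and (ii), $\bar z\ge\min\{\chi_1,\frac{1-\delta/2}{1-\delta}\}\min\{z,1-\delta\}$. The tail bound then follows from (iii) with $\eta$ small.

For $i=j$ take $\bar z=z_{ii}(\bar G)$. Properties (i) and (ii) hold because $V$ increases, $V(q^*)=q^*$, and $V(q)/q$ decreases strictly. Since $\sigma(u)^2\le u^2$ and $V(q)\ge cq$ on $(0,g^2]$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
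\PP\bigl(|G_{ii}/V(q_i)-1|>\eta\bigr)\le Ce^{-c_\eta n},
\end{equation}
and (iii) follows.

Now let $i\ne j$, with $q_j\ge q_i$. Let $h_i,h_j\in\R^n$ be the pre-activations at the two sites, and $\phi_i,\phi_j$ the features. Put
\[
t=q_j(1-r^2),\qquad \hat t=\frac{g^2}n\operatorname{dist}(\phi_j,\R\phi_i)^2=G_{jj}-\frac{G_{ij}^2}{G_{ii}},\qquad\zeta=\phi_j-\E[\phi_j\mid h_i].
\]
Given $h_i$, the coordinates of $\zeta$ are independent and centered. By Gaussian concentration they are sub-Gaussian with variance proxy $t$. Let $\gamma=1-g^2q_jb(q_j)^2/V(q_j)$, which is a positive continuous function of $q_j$. The Hermite expansion gives
\[
g^2\E\zeta_1^2\ge V(q_j)\bigl(1-(1-\gamma)r^2-\gamma r^4\bigr)=V(q_j)(1-r^2)(1+\gamma r^2)\ge ct .
\]
Let $\mathsf P$ be the projection onto the span of $\phi_i$ and $\E[\phi_j\mid h_i]$. It has rank at most two, and $\hat t\ge\frac{g^2}n(|\zeta|^2-|\mathsf P\zeta|^2)$. Apply Bernstein's inequality to $|\zeta|^2$ and the conditional sub-Gaussian bound to $\mathsf P\zeta$. Outside probability $Ce^{-c_\eta n}$, we get
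\[
\hat t\ge(1-\eta)V(q_j)(1-r^2)(1+\gamma r^2).
\]
Together with \eqref{eq:bern}, this proves (iii) for
\[
\bar z=(1-r^2)(1+\gamma r^2)\,\bar m,\qquad\bar m=\min\Bigl\{1,\frac{2(V(q_i)+V(q_j))}{q^*}\Bigr\}.
\]
Write $z=(1-r^2)m$. Since $V(q)\ge\min\{q,q^*\}$, we have $\bar m\ge m$, which gives (i). For (ii) there are two cases. If $m\le1-\delta/4$, then $q_i,q_j\le q^*/2$, and
\[
\bar m/m\ge\min\bigl\{(1-\delta/4)^{-1},\,2V(q^*/2)/q^*\bigr\}>1 .
\]
If $m>1-\delta/4$ and $z\le1-\delta/2$, then $q_j\ge q^*/8$ and $r^2\ge\delta/4$. So $\gamma r^2$ is bounded below.

\emph{The negative moment.} For $i\ne j$ we have $z\le4t/q^*$ and $z_{ij}(G)\ge\hat t/g^2$. It thus suffices to bound $t/\hat t$. Split the channels into $n'=\lfloor n/2\rfloor$ disjoint pairs. In the $l$-th pair, let $U_l$ be the component of $\phi_j$ along a unit vector of $\R^2$ orthogonal to $\phi_i$. The $|U_l|$ are independent and identically distributed, and $\hat t\ge\frac{g^2}n\sum_lU_l^2$.

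One coordinate of this unit vector has modulus at least $1/\sqrt2$. Condition on $h_i$ and on the other coordinate of $h_j$ in the pair. The event $|U_l|\le s\sqrt t$ then confines the remaining coordinate of $\phi_j$ to an interval of length $3s\sqrt t$. The corresponding coordinate of $h_j$ has conditional density at most $t^{-1/2}$, and $\sigma'\ge e^{-2u}$ on $[-u,u]$. Hence, for every $u\ge0$,
\[
\PP(|U_l|\le s\sqrt t)\le3se^{2u}+2\PP(g|Z|>u)\le3se^{2u}+Ce^{-2u}.
\]
Optimizing over $u$ gives the bound $C\sqrt s$, so $\E(U_l^2/t)^{-1/8}\le C$. By the arithmetic--geometric mean inequality,
\[
\E(t/\hat t)^{n'/8}\le C^{n'}\prod_{l\le n'}\E(U_l^2/t)^{-1/8}\le C^{n'} .
\]
For $i=j$ we have $z\le q_i/q^*$ and $z_{ii}(G)\ge cG_{ii}$. The same argument applies with $t=q_i$, $\hat t=G_{ii}$ and $U_l=\sigma(h_{l,i})$.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:input}]
By the Cauchy--Binet formula, the determinant in Assumption~\ref{A4} is at least $c\,Q_{i,i+v}^2$, where $Q_{ij}=x_{1,i}x_{2,j}-x_{2,i}x_{1,j}$. Integrating first over $x_{1,i}$ gives $\E|Q_{ij}|^{-1/2}\le C\,\E|x_{2,j}|^{-1/2}\le C$. Thus the variables $|Q_{i,i+v}|^{-1/8}$ have bounded fourth moments. For fixed $v\ne0$, the map $i\mapsto i+v$ is a union of cycles, so these variables split into three classes of independent ones. By the fourth moment inequality, their average exceeds its mean by more than $1$ with probability $O(N^{-2})$. A union bound over $v$ completes the proof.
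\end{proof}

\end{document}
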